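# THE NUMBER OF VARIABLES NEEDED FOR A TYPICAL FRONT IN VECTOR QUASICONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The $T_1$-dual of Tran Quoc Chien [1] for an objective $F=F_2\circ F_1$ has a multiplier in $W^*$, where $W$ is the space on which the quasiconcave operator $F_2$ is defined. We ask how small $W$ can be made by passing to another program with the same weak supremum. For $p\ge2$ objectives ordered coordinatewise, and for a front that is typical in the sense of Baire category, the least dimension lies between $2p-3$ and $7p-1$. Section 1 contains the definitions and the earlier results. Section 2 proves the lower bound, which requires no continuity, compactness or attainment in the program. Section 3 proves the upper bound, with a uniformly continuous objective and a compact convex feasible set.

## 1. FRONTS AND THEIR REPRESENTATIONS

Throughout, $p\ge 2$ and $Y=R^p$ is ordered by $R^p_+$. An operator into $Y$ is then quasiconcave exactly when its components are. We write $y<z$ for strict inequality in every coordinate, $\|y\|$ for the maximum norm, $\Sigma y$ for the sum of the coordinates, and $\mathbf 1$ for a vector of ones. An *antichain* is a set in which no two distinct points are comparable.

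Let $\mathfrak B$ consist of the nonempty compact sets $B\subset[0,1]^p$ such that $0\le z\le y\in B$ implies $z\in B$. It is a compact space under the Hausdorff metric. For a nonempty compact $U\subset[0,1]^p$, let $[U]$ be the least member of $\mathfrak B$ containing $U$. A property holds for *typical* $B$ if it fails only on a meagre subset of $\mathfrak B$.

The *front* of $B$ is
$$S(B)=\{y\in B\mid \text{there is no } z\in B \text{ with } z>y\}.$$
Inside $(0,1)^p$ it coincides with the boundary of $B$. Directly from the definition,
$$B_n\to B,\quad y_n\in S(B_n),\quad y_n\to y\quad\Rightarrow\quad y\in S(B).\tag{1.1}$$

**Definition.** A convex set $\mathcal D\subset R^d$ and a quasiconcave operator $F:\mathcal D\to R^p$ *represent* $B$ in $R^d$ if
$$\operatorname{cl}\,(F(\mathcal D)-R^p_+)=B-R^p_+ .$$

In the notation of [1], this says that $\operatorname{Sup}^w\mu_F(\mathcal D)$ is the boundary of $B-R^p_+$. If $F=F_2\circ F_1$ with $F_1$ affine, then $F_1(\mathcal D)$ and $F_2$ represent the same set. A lower bound for $d$ is therefore a lower bound for $\dim W$.

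A concave program gives a convex $B$, which the identity represents with $d=p$. Example 1 of [1] and the example in its Section 5 also have $W=Y$.

The closest earlier work concerns attainable sets of markets. Billera and Bixby [2] treated concave utilities. Weber obtained quasiconcave representations of finite unions of corners [3], and of sets that become convex after a rescaling of the axes [4]. Billera and Weber [5] found a dense family of attainable sets needing at most $p(p-1)/2$ commodities. These results concern special or dense families, and density does not determine the typical dimension (see the Example in Section 3).

The following lemma uses corners in general position, in the manner of Scarf [6].

**Lemma 1.1.** For typical $B$, the front $S=S(B)$ has the following property. For every $\delta>0$ there is a finite $V\subset R^p$ such that, with $S_v=\{y\in S\mid y\le v\}$:

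(a) every $y\in S$ satisfies $y<v$ for some $v\in V$;

(b) every $S_v$, $v\in V$, has diameter less than $\delta$;

(c) no point lies in $S_v$ for more than $p$ points $v\in V$.

In particular, $S$ is an antichain.

*Proof.* Fix $\delta$. By (1.1) and compactness, the sets $B$ admitting such a $V$ form an open family. We show that it is dense.

The sets $[U_0]$ with $U_0\subset(0,1)^p$ finite are dense. For small $\varepsilon>0$, the set
$$B_0=\{y\ge0\mid y-u+\varepsilon(\Sigma y-\Sigma u)\mathbf 1\le0\text{ for some }u\in U_0\}$$
belongs to $\mathfrak B$ and is within $p\varepsilon$ of $[U_0]$. Its front is an antichain, because lowering any coordinate of $y$ makes all the defining inequalities strict. By (1.1), for every $B$ near $B_0$, comparable points of $S(B)$ are less than $\delta/2$ apart.

Choose such a $B$ of the form $[U]$, where $U$ is a finite antichain in which no two points agree in any coordinate. If $y\in S(B)$ and $y\le u\in U$, then $y_i=u_i$ for some $i$, and this equation determines $u$. Also $U\subset S(B)$. Hence $U$ satisfies (b) and (c). By compactness, so does $V=U+\varepsilon'\mathbf 1$ for small $\varepsilon'>0$, and this $V$ satisfies (a).

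Now intersect over $\delta=1/n$. Comparable points of $S$ lie in a common $S_v$ for every $\delta$, so they coincide. □

We shall need the following form of Lebesgue's covering theorem.

**Theorem 1.1.** (See [7].) Suppose that a continuous map of an $m$-dimensional cube into $R^q$ never takes the same value on two opposite faces. Then its image is not contained in a finite union of affine subspaces of dimension less than $m$.

Indeed, such an image would have arbitrarily fine finite closed covers of multiplicity at most $m$. Their preimages would cover the cube by sets none of which meets two opposite faces, and Lebesgue's theorem excludes this.

## 2. THE LOWER BOUND

A typical front is extremely close to fronts that have a staircase as a section. Over such a section the optimal points lie in finitely many affine subspaces of codimension at least $p-1$. Since the section has dimension $p-2$, this leads to the bound $2p-3$.

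A *box* is an open subset of $(0,1)^p$ of the form $\{y\mid \alpha<y<\beta\}$. A *system* is a family of convex sets $C_i(s)$, $i=1,\dots,p$, $s\in R$, which lie in one finite-dimensional space and decrease as $s$ increases. For a system we put
$$Q(y)=\bigcap_{i=1}^p C_i(y_i).$$

**Lemma 2.1.** Suppose that $B\ne\{0\}$, that $S(B)$ is an antichain, and that $B$ is represented in $R^d$. Then there are $q\le d$, a box $J$ with rational vertices meeting $S(B)$, and a system of compact sets in the unit ball of $R^q$ such that, for $y\in J$,
$$y\in\operatorname{int}B\ \Rightarrow\ \operatorname{int}Q(y)\ne\emptyset,\qquad y\notin B\ \Rightarrow\ Q(y)=\emptyset.\tag{2.1}$$

*Proof.* The hypotheses give $\operatorname{int}B\neq\emptyset$ and $\mathbf 1\notin B$. Consider boxes $J$ meeting $S(B)$, together with systems of closed cones in a space $E$, such that for $y\in J$
$$y\in\operatorname{int}B\ \Rightarrow\ \operatorname{int}Q(y)\ne\emptyset,\qquad y\notin B\ \Rightarrow\ \operatorname{int}Q(y)=\emptyset.\tag{2.2}$$

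Such a pair exists with $\dim E\le d+1$. To see this, choose $b\in\operatorname{int}B$ for which the nonempty convex set $\mathcal D_b=\{x\in\mathcal D\mid F(x)\ge b\}$ has least dimension. Let $E$ be the span of $\mathcal D_b\times\{1\}$. Let $C_i(s)$ be the closed cone generated by the points $(x,1)$ with $x\in\mathcal D_b$ and $F_i(x)\ge s$, and put $J=\{b<y<\mathbf 1\}$. The first implication in (2.2) follows from the choice of $b$. The second holds because closing a convex set does not enlarge its interior.

Take a pair with $\dim E$ minimal. We claim that
$$Q(y)=\{0\}\quad\text{for all }y\in J\setminus B.\tag{2.3}$$
Suppose that $0\ne x\in Q(y^*)$ with $y^*\in J\setminus B$. The box $J'=J\cap\{y<y^*\}$ still meets $S(B)$. Pass to the closures of the images of the cones in $E/Rx$. The first implication in (2.2) persists. If the second failed at some $y\in J'\setminus B$, a full-dimensional simplex would lie in every $C_i(y_i)+Rx$. Since $x\in C_i(y_i)$ for all $i$, adding a large multiple of $x$ would move this simplex into $Q(y)$, which is impossible. So the quotient satisfies (2.2) on $J'$, contrary to minimality.

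The subspaces $C_i(s)\cap(-C_i(s))$ decrease in $s$, so they are locally constant outside a finite set of exceptional values. Take $y\in S(B)\cap J$, the first unit vector $e_1$, and a small $\varepsilon>0$. As $S(B)$ is an antichain,
$$y+\varepsilon e_1\notin B,\qquad y+\varepsilon e_1-\varepsilon\mathbf 1\in\operatorname{int}B.$$
The open segment between these points contains some $y^0\in S(B)\cap J$. Every coordinate of $y^0-y$ is small and nonzero, so no coordinate of $y^0$ is exceptional.

Thus $Q(y)\cap(-Q(y))$ is constant for $y$ near $y^0$, and by (2.3) it is $\{0\}$. Choose $b'<y^0$ near $y^0$. The pointed cone $Q(b')$ has a compact base in an affine hyperplane $H$. The sets $C_i(s)\cap Q(b')\cap H$ satisfy (2.1) on a small rational box around $y^0$. It remains to rescale $H$. □

**Lemma 2.2.** Let $C_1,\dots,C_p\subset R^q$ be convex sets with a common point. Suppose that their interiors have no common point, but that any $p-1$ of the interiors do. Then $\dim\bigcap C_i\le q-p+1$.

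*Proof.* Separate the product of the interiors from the diagonal. This gives affine functions $g_i$, not all zero, with $g_i\ge0$ on $C_i$ and $\sum g_i=0$. All of them vanish on $\bigcap C_i$.

Suppose that $\sum c_ig_i=0$, where $c\ge0$ and some $c_j=0$. Evaluation at a common interior point of the $C_i$, $i\ne j$, shows that every function $c_ig_i$ is zero. It follows first that no $g_j$ is zero. It follows next, on subtracting $\min c_i$ from the coefficients, that every linear relation among the $g_i$ has equal coefficients. So the $g_i$ span a space of dimension $p-1$, and their nonempty common zero set has codimension $p-1$. □

Put $K=3p^2$ and $T=(-K,K)^p$.

**Lemma 2.3.** Let $B=B-R^p_+$ be a closed subset of $R^p$, and let a system in a ball of $R^q$ be given. Assume that for $y\in T$:

(i) $y\in\operatorname{int}B$ if $\Sigma y\le-1$, and $y\notin B$ if $\Sigma y\ge1$;

(ii) $Q(y)\neq\emptyset$ if $y\in B$, and $\operatorname{int}Q(y)=\emptyset$ if $y\notin B$;

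(iii) $\operatorname{int}Q(y)\ne\emptyset$ if $\Sigma y\le-p$, and $Q(y)=\emptyset$ if $\Sigma y>p$.

Assume also that there are a finite $V\subset R^{p-1}$ and a nonempty open interval $I\subset(-1,1)$ such that, for $s\in I$,
$$(z,s)\in B\iff z\le v-s\mathbf 1\ \text{ for some }v\in V.\tag{2.4}$$
Then $q\ge2p-3$.

*Proof.* Call $s$ *regular* if all the monotone functions $\operatorname{vol}C_i(\cdot)$ are continuous at $s$. Only countably many numbers are not regular. For regular $s$,
$$\operatorname{int}C_i(s)=\bigcup_{s'>s}\operatorname{int}C_i(s'),\tag{2.5}$$
because the right side is an open convex subset of the left side and has the same volume.

Fix $s\in I$ such that $s$ and all coordinates of the points of $V'=V-s\mathbf 1$ are regular. Let $L$ be a finite set of regular numbers which contains these coordinates and meets every interval of length one in $[-K,K]$.

For $w$ in the cube $\Omega=[-p-3,p+3]^{p-2}$, put
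$$z(w)=(w,-\Sigma w)+\tau(w)\mathbf 1,$$
where $\tau(w)$ is the largest number for which $(z(w),s)\in B$. The function $\tau$ is continuous by (2.4), and (i) gives
$$|\tau(w)|<2,\qquad |\Sigma z(w)+s|<1,\qquad \|z(w)\|<p^2+p.\tag{2.6}$$
Round the coordinates of $z(w)$ down to elements of $L$ and append $s$. Call the resulting point $t(w)$. It takes only finitely many values.

Let $t=t(w)$, so that $t\in B$. If $t+\varepsilon\mathbf 1\in B$ for some $\varepsilon>0$, then some $v\in V'$ satisfies $v>(t_1,\dots,t_{p-1})$. Its coordinates lie in $L$, so $v>z(w)$, contrary to the choice of $\tau(w)$. Hence (ii) and (2.5) give $\operatorname{int}Q(t)=\emptyset$.

Lowering any one coordinate of $t$ by $2p$ gives a point of $T$ with sum at most $-p$. By (iii), any $p-1$ of the sets $\operatorname{int}C_i(t_i)$ therefore meet. Lemma 2.2 yields
$$\dim Q(t(w))\le q-p+1.\tag{2.7}$$

The closed sets $\Omega_v=\{w\in\Omega\mid z(w)\le v\}$, $v\in V'$, cover $\Omega$. Discard the empty ones. For $w\in\Omega_v$, (i) and (2.6) give $v\le z(w)+2\cdot\mathbf 1$. So $(v,s)\in T$, and by (ii) we may choose $x_v\in Q(v,s)$.

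Enlarge the $\Omega_v$ to relatively open sets, so slightly that empty intersections remain empty and $z(w)\le v+\mathbf 1$ on the enlargement of $\Omega_v$. Take a partition of unity $(\beta_v)$ subordinate to the enlarged sets and put
$$\varphi(w)=\sum_v\beta_v(w)x_v.$$
All $v$ with $\beta_v(w)>0$ dominate a common point $z(w')$, so $\varphi(w)\in Q(t(w'))$. By (2.7), $\varphi(\Omega)$ lies in finitely many affine subspaces of dimension at most $q-p+1$.

We also have $\varphi(w)\in Q(z(w)-\mathbf 1,s)$. Suppose that $\varphi(w)=\varphi(\tilde w)$, and let $\hat z$ be the coordinatewise maximum of $z(w)$ and $z(\tilde w)$. Then $Q(\hat z-\mathbf 1,s)\neq\emptyset$, so (iii) gives $\Sigma\hat z+s\le2p-1$. By (2.6), $\|z(w)-z(\tilde w)\|<2p$, and hence $\|w-\tilde w\|<2p+4$. Opposite faces of $\Omega$ are $2p+6$ apart, so Theorem 1.1 gives $q-p+1\ge p-2$. □

**Theorem 2.1.** (Lower bound.) A typical $B\in\mathfrak B$ has no representation in $R^d$ with $d<2p-3$.

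*Proof.* Fix $q<2p-3$ and a rational box $J$. Let $\mathfrak M$ consist of those $B$ which satisfy the conclusion of Lemma 2.1 with this $q$ and $J$. By Lemmas 1.1 and 2.1, it suffices to prove that $\mathfrak M$ is meagre. We show that every nonempty open $\mathfrak U\subset\mathfrak B$ contains a nonempty open $\mathfrak V$ with $\mathfrak M\cap\mathfrak V$ meagre.

We may assume that there is $B_0\in\mathfrak U\cap\mathfrak M$. Choose $b\in J\setminus B_0$ close to $S(B_0)$ and a small $\rho>0$. From now on we use the coordinates
$$u=(y-b)/\rho-(K+1)\mathbf 1.$$
Let $B_1\in\mathfrak B$ be generated by $B_0$ and the simplex $\{u\ge-(K+1)\mathbf 1,\ \Sigma u\le0\}$. For suitable $b$ and $\rho$ we have $B_1\in\mathfrak U$ and $\operatorname{cl}T\subset J$. Let $\mathfrak V$ consist of the members of $\mathfrak U$ at distance less than $1/p$ from $B_1$ in the new coordinates. No point of $B_0$ dominates $b$, so every member of $\mathfrak V$ satisfies (i) on $\operatorname{cl}T$.

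Let $\mathfrak M_k$ consist of the members of $\mathfrak M\cap\mathfrak V$ having a system as in Lemma 2.1 with the following properties at the integer points $u\in\operatorname{cl}T$:

- if $\Sigma u\le-1$, then $Q(u)$ contains a ball of radius $1/k$;
- if $\Sigma u\ge1$, then the $1/k$-neighbourhoods of the $C_i(u_i)$ have no common point.

By (2.1) and compactness, $\mathfrak M\cap\mathfrak V=\bigcup_k\mathfrak M_k$.

The sets $B$ for which $B-R^p_+$ has property (2.4) are dense in $\mathfrak V$. Indeed, start from $[U]\in\mathfrak V$, where $U$ is finite and lies in the original open unit cube. Choose a short interval $[h,h+\delta]\subset(0,1)$ containing no last coordinate of a point of $U$. For every $(v,v_p)\in U$ with $v_p>h$, add to $U$ the segment
$$\{(v+(h+\delta-s)\mathbf 1,\ s)\mid h\le s\le h+\delta\}.$$
This moves $[U]$ by at most $\delta$ and produces (2.4) with $I=(h,h+\delta)$.

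It remains to show that no such $B\in\mathfrak V$ is a limit of sets $B_n\in\mathfrak M_k$, for then $\mathfrak M_k$ is nowhere dense. Suppose otherwise, and let $C^n_i$ be the corresponding systems. By Blaschke's selection theorem we may assume that $C_i^n(\sigma)\to C_i^\infty(\sigma)$ for all $i$ and all rational $\sigma$, the empty set being allowed as an isolated value. Put
$$C_i(s)=\bigcap_{\sigma<s}C_i^\infty(\sigma).$$
We check (ii) and (iii) for this system at a point $u\in T$.

If $u\in B$, every rational point $\sigma<u$ of $T$ lies in $\operatorname{int}B_n$ for large $n$. Then (2.1) and compactness give $Q(u)\ne\emptyset$. If $u\notin B$, choose a rational point $\sigma<u$ in $T\setminus B$. By convexity, an interior point of $Q(u)$ would lie in all the $C_i^n(\sigma_i)$ for large $n$. This contradicts (2.1), since $\sigma\notin B_n$ for large $n$.

If $\Sigma u\le-p$, the integer point $\lceil u\rceil\ge u$ has sum at most $-1$, so $Q(u)$ contains a ball. If $\Sigma u>p$, the integer point $\lceil u\rceil-\mathbf 1<u$ has sum at least $1$, so $Q(u)=\emptyset$.

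Lemma 2.3 now gives $q\ge2p-3$, a contradiction. □

## 3. REPRESENTATIONS WITH $7p-1$ VARIABLES

In this section $S=S(B)$ has the property stated in Lemma 1.1. We construct separating functionals one scale at a time, and use the same coordinates again at each finer scale. The reuse of coordinates is inspired by Kolmogorov's superposition theorem [8]. Exponential coordinates were used to turn orthants into convex separation by Bárány, Howe and Scarf [9].

For $t,y\in S$ and $\nu\in R^p$, the *margin* of $\nu$ at $(t,y)$ is
$$\min\{\Sigma\nu-p\nu_i\mid y_i\ge t_i\}.$$
The index set is nonempty. As a function of $\nu$, the margin is superadditive, positively homogeneous, and Lipschitz with constant $2p$.

A *kernel* in $R^d$ is a tuple of maps $x,a_1,\dots,a_p:S\to R^d$, each taking finitely many values. An *$\eta$-value* of the kernel at $(t,y)$ is any vector $\nu$ of the form
$$\nu_i=\langle a_i(t^i),x(y^0)\rangle,$$
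where $t^1,\dots,t^p\in S$ are within $\eta$ of $t$, and $y^0\in S$ is within $\eta$ of $y$. The points $t^i$ are chosen independently of one another.

**Lemma 3.1.** For every $\delta>0$ there are a kernel in $R^{2p}$ and $\eta>0$ such that every $\eta$-value has nonnegative margin, and has margin at least $1$ if $\|t-y\|\ge\delta$.

*Proof.* Take $V$ from Lemma 1.1. By compactness there are $\eta>0$ and points $v(y)\in V$ with $y\le v(y)-5\eta\mathbf 1$ for all $y\in S$. Let $k_i(s)$ be the number of $v\in V$ with $v_i-3\eta<s$. For $M>1$ put
$$E_i(t,v)=M^{k_i(t_i)}M^{-k_i(v_i-3\eta)}.$$
Then $E_i(t,v)\ge M$ if $t_i>v_i-3\eta$, and $0<E_i(t,v)\le1$ otherwise.

Assign distinct real numbers $\zeta_v$ to the points of $V$. For given $t\in S$ and $i$, at most $p$ points $v\in V$ satisfy
$$t\le v,\qquad t_i\le v_i-3\eta.\tag{3.1}$$
Let $\pi_{i,t}$ be the Lagrange polynomial, of degree less than $p$, with $\pi_{i,t}(\zeta_v)=E_i(t,v)$ for these $v$. The data lie in $[0,1]$. Hence $|\pi_{i,t}(\zeta_v)|\le\Lambda$ for all $i$, $t$ and $v\in V$, with $\Lambda$ independent of $M$. There is a kernel in $R^{2p}$ with
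$$\langle a_i(t),x(y)\rangle=E_i(t,v)-\pi_{i,t}(\zeta_v),\qquad v=v(y).$$
The coordinates of $x(y)$ are the $p$ numbers $M^{-k_i(v_i-3\eta)}$ and $1,\zeta_v,\dots,\zeta_v^{p-1}$.

Consider an $\eta$-value $\nu$ at $(t,y)$ and put $v=v(y^0)$, so that $y\le v-4\eta\mathbf 1$.

Suppose first that $t^j_j>v_j-3\eta$ for some $j$. Then $\Sigma\nu\ge M-p\Lambda$. Whenever $y_i\ge t_i$, we have $t^i_i\le v_i-3\eta$ and so $\nu_i\le1+\Lambda$. For large $M$ the margin is at least $1$.

Otherwise $t\le v-2\eta\mathbf 1$, and (3.1) holds for every pair $(t^i,i)$. Then $\nu=0$. In this case $t,y\in S_v$, so $\|t-y\|<\delta$. □

The next lemma is a version of Lebesgue's brick covering.

**Lemma 3.2.** For all $N$ and $\delta>0$ there are $N$ finite partitions of $S$ into cells of diameter less than $\delta$, and a number $\lambda>0$, such that every ball of radius $\lambda$ meets at most $N+p-1$ cells in total.

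*Proof.* Since $S$ is a compact antichain, deleting the last coordinate is a homeomorphism of $S$ onto its image. It therefore suffices to partition $[0,1]^{p-1}$ into small pieces.

For each partition, cut this cube into thin slabs along the first coordinate. Cut each slab separately along the second coordinate, and so on. Choose all cutting levels distinct, over all pieces and all partitions, and let $2\lambda$ be less than their least difference. A ball of radius $\lambda$ meets at most one cut in each of the $p-1$ directions. Each such cut raises the total number of pieces met by at most one. □

From now on $d=7p-1$. A *$\sigma$-frame* for a kernel $(x,a_i)$ in $R^d$ is a pair of maps $\Xi,\Gamma$ from $S$ to the $d\times2p$ matrices, each taking finitely many values, such that
$$\Gamma(t)^{\mathsf T}\Xi(y)=I,\quad \Gamma(t)^{\mathsf T}x(y)=0,\quad \Xi(y)^{\mathsf T}a_i(t)=0\qquad\text{if }\|t-y\|\le\sigma.\tag{3.2}$$
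A *$\delta$-shift* of a map $f$ on $S$ is a map $f\circ r$, where $r:S\to S$ moves no point by more than $\delta$.

**Lemma 3.3.** Let $(x,a_i)$ have a $\sigma$-frame $(\Xi,\Gamma)$, and let $0<\delta\le\sigma/2$. One can replace $x$, the $a_i$ and the columns of $\Xi,\Gamma$ by $\delta$-shifts so that the following holds. There are $\sigma'>0$ and a pair $(\Xi',\Gamma')$ which is a $\sigma'$-frame for $(x+\Xi X,\ a_i+\Gamma c_i)$, for every kernel $(X,c_i)$ in $R^{2p}$.

*Proof.* There are $5p+1$ maps. Assign to each its own partition from Lemma 3.2, and replace it on every cell by its value at one point of the cell.

For $z\in S$, consider the new maps on the ball of radius $\lambda$ about $z$. Let $A(z)$ be the span of the values there of the $a_i$ and the columns of $\Gamma$. Let $P(z)$ be the corresponding span for $x$ and the columns of $\Xi$. Then
$$\dim A(z)+\dim P(z)\le6p.$$
We still have $\Gamma(z)^{\mathsf T}\Xi(z)=I$, so $\dim(P(z)\cap A(z)^\perp)\le\dim P(z)-2p$. Consequently the image of $A(z)^\perp$ in $R^d/P(z)$ has dimension at least
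$$d-6p+2p=3p-1.\tag{3.3}$$

Apply Lemma 3.2 again to obtain $2p$ partitions with cells of diameter less than $\lambda/3$. There is $0<\sigma'\le\lambda/3$ such that the family $\mathcal C(z)$ of new cells meeting the ball of radius $\sigma'$ about $z$ always has at most $3p-1$ members. For a new cell $\beta$, let $A_\beta$ be the span of the values of the $a_i$ and the columns of $\Gamma$ at points within $\sigma'$ of $\beta$. Then $A_\beta\subset A(z)$ whenever $\beta\in\mathcal C(z)$.

We choose vectors $\xi_\beta\in A_\beta^\perp$ so that, for every $z$, those with $\beta\in\mathcal C(z)$ are linearly independent modulo $P(z)$. For a single $z$ this is possible by (3.3), so it fails only on a proper algebraic subset of $\prod_\beta A_\beta^\perp$. Only finitely many different conditions occur, so they can all be met at once.

Let the $l$-th column of $\Xi'$ equal $\xi_\beta$ on each cell $\beta$ of the $l$-th partition. By the independence, we can choose the $l$-th column of $\Gamma'(t)$ orthogonal to $P(t)$ and such that, for $\beta\in\mathcal C(t)$, its product with $\xi_\beta$ is $1$ if $\beta$ belongs to the $l$-th partition and $0$ otherwise. Finitely many choices suffice.

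Now let $\|t-y\|\le\sigma'$. Then $\Gamma'(t)^{\mathsf T}\Xi'(y)=I$. The columns of $\Gamma'(t)$ are orthogonal to $x(y)$ and to the columns of $\Xi(y)$. Those of $\Xi'(y)$ are orthogonal to the $a_i(t)$ and to the columns of $\Gamma(t)$. This gives (3.2) for all the stated kernels. □

**Lemma 3.4.** There are bounded maps $x,a_1,\dots,a_p:S\to R^{7p-1}$ such that the vector $(\langle a_i(t),x(y)\rangle)_i$ has nonnegative margin at every $(t,y)$. For every $r>0$, this margin has a positive lower bound over the pairs with $\|t-y\|\ge r$.

*Proof.* We construct kernels $\mathcal K_m$ with $\sigma_m$-frames, and positive numbers $\eta_m,\mu_m$, such that $\sigma_{m+1}\le\sigma_m/2$ and:

1. the values of the maps in $\mathcal K_m$ have norm at most $1-2^{-m}$;
2. every $\eta_m$-value of $\mathcal K_m$ has nonnegative margin;
3. for $k\le m$, that margin is at least $(1+2^{-m})\mu_k$ if $\|t-y\|\ge\sigma_k/2$.

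Start with $\mathcal K_0=0$, a constant frame, $\sigma_0=3$ and $\eta_0=\mu_0=1$. Condition 3 is then vacuous.

Given stage $m$, apply Lemma 3.3 with $\delta=\min(\eta_m/2,\sigma_m/8)$. Denote the shifted maps by $x,a_i,\Xi,\Gamma$. Every $\delta$-value of $(x,a_i)$ is an $\eta_m$-value of $\mathcal K_m$, and the identities (3.2) hold up to distance $3\sigma_m/4$.

Put $\sigma_{m+1}=\min(\sigma',\sigma_m/2)$. Take a kernel $(X,c_i)$ and a number $\eta$ from Lemma 3.1 for the distance $\sigma_{m+1}/2$. Define
$$\mathcal K_{m+1}=(x+\varepsilon\,\Xi X,\ a_i+\varepsilon\,\Gamma c_i),\qquad \eta_{m+1}=\min(\eta,\delta),$$
with the frame $(\Xi',\Gamma')$.

Let $\|t-y\|<\sigma_m/2$. All points entering an $\eta_{m+1}$-value then satisfy $\|t^i-y^0\|\le3\sigma_m/4$. By (3.2), this value is a value of $(x,a_i)$ plus $\varepsilon^2$ times a value of $(X,c_i)$. Its margin is therefore nonnegative, and it is at least $\varepsilon^2$ if $\|t-y\|\ge\sigma_{m+1}/2$.

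For the remaining pairs, the values differ from those of $(x,a_i)$ by $O(\varepsilon)$, uniformly. Thus conditions 1–3 hold at stage $m+1$ if $\varepsilon>0$ is small enough and $\mu_{m+1}=\frac12\min(\varepsilon^2,\mu_m)$.

By Tychonoff's theorem, the sequence $(\mathcal K_m)$ has a cluster point in the topology of pointwise convergence. Its margins are nonnegative, and they are at least $\mu_k$ when $\|t-y\|\ge\sigma_k/2$. □

**Theorem 3.1.** (Upper bound.) Let $S(B)$ have the property stated in Lemma 1.1. Then there are a compact convex $\mathcal D\subset R^{7p-1}$ and a uniformly continuous quasiconcave $F:R^{7p-1}\to R^p$ with
$$F(\mathcal D)-R^p_+=B-R^p_+.$$

*Proof.* Take the maps of Lemma 3.4. Let $\mathcal D$ be the closed convex hull of $x(S)$, and put
$$g_i(t,\xi)=\Big\langle \sum_j a_j(t)-p\,a_i(t),\ \xi\Big\rangle .$$
Then $\sum_i g_i=0$, and $g_i(t,x(y))\ge0$ if $y_i\ge t_i$. There are also numbers $\gamma_1>\gamma_2>\dots$ tending to zero such that $g_i(t,x(y))\ge\gamma_k$ if $y_i-t_i>2^{-k}$.

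Let $\theta:R\to[0,1]$ be continuous and nondecreasing, with $\theta(0)=0$ and $\theta(\gamma_k)=2^{1-k}$. Define
$$F_i(\xi)=\inf_{t\in S}\,[\,t_i+\theta(g_i(t,\xi))\,].$$
The functions under the infimum are nonnegative and quasiconcave, and they have a common modulus of continuity. So $F_i$ is nonnegative, quasiconcave and uniformly continuous.

The choice of $\theta$ gives $F(x(y))\ge y$ for every $y\in S$. Every point of $B$ lies below a point of $S$, so $B\subset F(\mathcal D)-R^p_+$.

Suppose that $\xi\in\mathcal D$ and $F(\xi)\notin B$. Let $c\in[0,1)$ be maximal with $t=cF(\xi)\in B$. Then $t\in S$. If $F_i(\xi)>0$, then $F_i(\xi)>t_i$, which forces $g_i(t,\xi)>0$. There is at least one such $i$. If $F_i(\xi)=0$, then $t_i=0$, so $g_i(t,\cdot)\ge0$ on $x(S)$ and hence on $\mathcal D$. This contradicts $\sum_i g_i=0$. □

Lemma 1.1 and Theorems 2.1 and 3.1 together give the main result.

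**Theorem 3.2.** For $p\ge2$ and typical $B\in\mathfrak B$, the least dimension $d$ of a representation of $B$ satisfies
$$2p-3\le d\le7p-1.$$
The same bounds hold if only compact convex feasible sets and uniformly continuous objectives are admitted.

**Corollary.** Let $B$ be typical and $Y_+=R^p_+$. Every vector quasiconcave program in the sense of [1] with a convex feasible set, whose weak supremum is the boundary of $B-R^p_+$, has $\dim W\ge2p-3$. In particular, $W=Y$ is impossible for $p\ge4$. There is such a program with $\dim X=\dim W=7p-1$ which satisfies the hypotheses of Theorems 5.1 and 5.3 of [1].

*Proof.* The first assertion follows from Theorem 2.1. For the last, use Theorem 3.1 with $F_1$ the identity. The set $\mathcal D$ is cut out of a cube by countably many affine inequalities, and the truncations converge in the Hausdorff sense by Lemma 5.9 of [1]. □

**Remark.** Theorem 3.2 determines the order of growth in $p$. It does not determine the leading constant, and it makes no assertion about the exceptional meagre family.

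**Example.** Let $B\in\mathfrak B$ be arbitrary and $M>0$. Put
$$\mathcal D=\operatorname{conv}\{(e^{-My_1},\dots,e^{-My_p})\mid y\in B\},\qquad F_i(x)=-\frac1M\log x_i .$$
This represents a set $B_M\supset B$ in $R^p$. Write $x\in\mathcal D$ as an average of generating points. The corresponding average of $\sum_i e^{-My_i}/x_i$ equals $p$, so some $y\in B$ satisfies $y\ge F(x)-M^{-1}(\log p)\mathbf 1$. Hence $B_M\to B$ as $M\to\infty$.

Thus $p$ variables suffice to approximate any $B\in\mathfrak B$ to any accuracy, while an exact representation of a typical $B$ needs at least $2p-3$.
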